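\documentclass[12pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\Pw}{\mathbb{P}(w)}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\runin}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Three Numbers per Point --- The Asymptotic Size of a Continuous Complete Invariant for Unlabeled 2D Shapes (up to Translation, Rotation, and Scale)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bag of $n$ unlabeled points in the plane has $2n-4$ degrees of freedom once translation, rotation, and scale are discarded. The analytic signature (ANSIG) removes the labels without any increase in dimension, but leaves the rotation to a search. We ask how many real numbers a descriptor needs if it is to be continuous, invariant to all these transformations, and different for different shapes. General position shows that $4n-7$ suffice, and for labeled points this is asymptotically the best possible. We prove that for unlabeled points the answer is $3n+o(n)$. Every such descriptor has at least $3n-4\log_2n-13$ entries. There is one with $3n+o(n)$ entries that is also bi-Lipschitz for the Procrustes distance, with constants depending on $n$. The same ratio of $3/2$ between invariants and degrees of freedom holds, asymptotically, for rotation invariants of the image moments up to a given order. The upper bound is an existence theorem that rests on the nilpotence theorem of stable homotopy theory. We give no efficient algorithm and no explicit bound for the $o(n)$ term.
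\end{abstract}

\section{Introduction}

This paper is about the size of shape descriptors. A shape is here a bag of $n$ points in the plane, stored in no particular order. Two bags are the same shape when a translation, a rotation, and a change of scale carry one to the other. A descriptor is a {\em complete invariant} if it agrees on two bags exactly when they are the same shape. With such a descriptor, recognition needs no alignment of any kind: one compares two vectors. The descriptor should also be continuous, since otherwise a single real number could encode everything. We determine, to first order in $n$, how long a continuous complete invariant has to be.

\subsection{Complete invariants}

For labeled points the question is classical. The shapes form Kendall's space $\C\mathbb{P}^{n-2}$~\cite{kendall}, and a continuous complete invariant is an embedding of it in some $\R^m$. General position gives $m=4n-7$, and the non-embedding theorem of Atiyah and Hirzebruch~\cite{ah} shows that only $O(\log n)$ coordinates can be saved. The same obstruction governs phase retrieval~\cite{hmw}. With labels, then, the cost is twice the number of degrees of freedom.

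Rodrigues, Xavier, and Aguiar~\cite{ansig} showed that in the plane the labels can be removed for free. Their ANSIG is a complete invariant for relabeling, translation, and scale, and it is determined by $n-1$ complex coefficients. A rotation of the shape shifts the signature, so they compare two signatures by searching over shifts. Later work normalizes the orientation~\cite{crespo} or computes the best rotation and matching for each pair of shapes~\cite{rubix}. Rotation invariants built from moments go back to Hu~\cite{hu}. Flusser's independent systems~\cite{flusser} have about one invariant per degree of freedom, but they lose completeness on symmetric shapes, which need separate systems~\cite{flussersuk}.

The known general constructions that separate {\em all} orbits use about twice the dimension. This is the case for cyclic shifts~\cite{cch}, for the semialgebraic invariants of Dym and Gortler~\cite{dg}, and for max filters~\cite{maxfilter}. Bi-Lipschitz invariants exist in great generality~\cite{eb}, and their size and distortion are an active subject~\cite{sorting}. To our knowledge, these results leave the size for unlabeled planar shapes anywhere between $2n$ and $4n$, to first order.

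\subsection{Our approach: comparing shapes with a hint about the rotation}

Let $n\ge3$ and let $z\in\C^n$ have entries that are not all equal. Repeated points are allowed, and reflections are not factored out. Write $\hat z$ for $z$ centered and scaled to unit norm. The {\em Procrustes distance} between two bags is
\begin{equation}
d(z,z')=\min_{\Pi,\,\theta}\big\|\hat z-e^{i\theta}\,\Pi\hat z'\big\|,\label{dist}
\end{equation}
where $\Pi$ ranges over the permutation matrices. Identifying bags at distance zero gives a compact metric space $\mathcal X_n$, the space of unlabeled shapes.

\runin{Theorem 1 (size of a complete invariant).}
{\it Every continuous injection $\mathcal X_n\to\R^m$ has
\[
m\ge 3n-4\log_2n-13 .
\]
Conversely, there are maps $\Phi_n:\mathcal X_n\to\R^{m_n}$, with $m_n=3n+o(n)$, and constants $C_n$ such that, for all $z,z'$,
\[
C_n^{-1}\,d(z,z')\le\|\Phi_n(z)-\Phi_n(z')\|\le C_n\,d(z,z').
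\]}

Removing the search over rotations therefore enlarges the signature by an asymptotic factor of exactly $3/2$. Moreover, unlabeled shapes need fewer invariants than labeled ones, although the two spaces have the same dimension.

The starting point is that a rotation by $\theta$ multiplies the $k$th coefficient of the ANSIG by $e^{ik\theta}$. Half of these frequencies are even, half of the even ones are multiples of four, and so on. The odd frequencies carry an obstruction, which we compute in $K$-theory and which gives the lower bound.

The upper bound has two steps. We first compare two shapes with the help of an extra variable, a {\em hint}, which in essence specifies their relative rotation up to a half turn. With a hint, an elementary construction needs $3n$ numbers plus a multiple of the size of the hint. We then show that a hint of size $o(n)$ can be eliminated. A theorem of Weber turns the resulting comparison of pairs into a descriptor of single shapes. The second step removes an obstruction by showing that it has high filtration in an Adams-type spectral sequence. This idea is due to Stolz~\cite{stolz}, who used it for the level of real projective spaces. The filtration we have is too small for the vanishing line that he used, and we rely on the nilpotence theorem~\cite{dhs} instead.

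\subsection{Paper organization}

Section~\ref{sec:space} identifies the space of shapes and states a theorem for arbitrary frequencies. Section~\ref{sec:lower} proves the lower bound, and Sections~\ref{sec:hint} and~\ref{sec:remove} prove the upper bound. Section~\ref{sec:recog} treats stability and other descriptors used in recognition. Section~\ref{sec:conc} concludes.

\section{Rotation invariance: the space of unlabeled shapes}\label{sec:space}

\subsection{Shapes as points in a weighted projective space}

Let $w=(w_1,\dots,w_N)$ be positive integers, called {\em weights}. The unit circle $\Sone$ acts on $V=\C^N$ by
\[
t\cdot x=(t^{w_1}x_1,\dots,t^{w_N}x_N).
\]
We write $S(\cdot)$ and $B(\cdot)$ for the unit sphere and the closed unit ball of a vector space or vector bundle. The orbit space $\Pw=S(V)/\Sone$ is a weighted projective space. It is a compact polyhedron of dimension $2N-2$.

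The ANSIG of a centered bag $z$ is
\[
\frac1n\sum_{l=1}^ne^{z_l\xi}=1+\frac1n\sum_{k\ge2}p_k(z)\frac{\xi^k}{k!},\qquad p_k(z)=\sum_{l=1}^nz_l^k .
\]
As in~\cite{ansig}, Newton's identities show that $p=(p_2,\dots,p_n)$ determines the bag. By the fundamental theorem of algebra, every $p\in\C^{n-1}$ occurs. Since $p_k(\lambda z)=\lambda^kp_k(z)$, exactly one positive rescaling of a nonzero bag puts $p$ on the unit sphere. We obtain a continuous bijection of compact spaces, hence a homeomorphism,
\begin{equation}
\mathcal X_n\cong\mathbb P(2,3,\dots,n).\label{homeo}
\end{equation}

\subsection{The size of an invariant in terms of the weights}

Let $N_q$ be the number of weights divisible by $q$, so that $N_1=N$. The {\em imbalance} of $w$ is
\begin{equation}
\beta=\max\Big\{0,\ \ \max_{j\ge0}\big(N_{2^j}-2N_{2^{j+1}}\big),\ \ \max_{q\ge2}\big(2N_q-N\big)\Big\}.\label{beta}
\end{equation}
Let $h$ be the largest number of disjoint sets of indices such that the weights in each set have greatest common divisor~$1$.

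\runin{Theorem 2 (arbitrary weights).}
{\it Let $N\ge2$.
\begin{enumerate}
\item[(a)] If $h\ge1$, every continuous injection $\Pw\to\R^m$ has $m\ge2N+2h-4\log_2N-9$.
\item[(b)] There is a function $c(N)=o(N)$, independent of $w$, such that every finite simplicial complex homeomorphic to $\Pw$ has a piecewise linear embedding in $\R^m$ with $m=3N+\beta+4c(N)$.
\end{enumerate}}

For the weights $2,\dots,n$ we have $N=n-1$ and $N_q=\lfloor n/q\rfloor$ for $q\ge2$, so $\beta\le1$. The pairs of weights $\{2,3\},\{4,5\},\dots$ give $h\ge(n-2)/2$. Theorem~2 and \eqref{homeo} thus imply Theorem~1, except for the Lipschitz bounds, which we prove in Section~\ref{sec:recog}.

\subsection{Illustration}

For $n=3$, scale the triangle so that $|p_2|^2+|p_3|^2=1$. The three real numbers contained in $(|p_2|,\ p_2^3\,\bar p_3^{\,2})$ form a complete invariant. The first gives both moduli, and the other two give the only combination of phases that a rotation preserves. For large $n$, such monomials must cope with every pattern of vanishing coefficients, which makes economical invariants hard to find.

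Labeled shapes correspond to $N=n-1$ weights all equal to~$1$. Then $h=N$, and part (a) gives the classical bound $4n-O(\log n)$. The situation is as follows.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Factored out, besides translation and scale & Dimension & Least size\\
\hline
permutation & $2n-3$ & $2n-2$\\
rotation & $2n-4$ & $4n-O(\log n)$\\
permutation and rotation & $2n-4$ & $3n+o(n)$\\
\hline
\end{tabular}
\end{center}
In the first row the space is a sphere.

\section{The lower bound}\label{sec:lower}

We prove Theorem~2(a). The argument is an integrality computation in the spirit of~\cite{ah}, arranged so that it needs only continuity.

\subsection{From an invariant to an odd map}

Let $\Phi:S(V)\to\R^m$ be continuous and constant on orbits, with different values on different orbits. The map $\Psi(x)=\|x\|\,(1,\Phi(x/\|x\|))$, with $\Psi(0)=0$, has the same properties on $V$ and takes values in $\R^{m+1}$.

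Let $I_1,\dots,I_h$ be index sets as in the definition of $h$. For $u\in S(\C^h)$, define $x(u)\in V$ by $x(u)_k=u_l^{w_k}$ if $k\in I_l$, with all other coordinates zero. Then $x(tu)=t\cdot x(u)$, and each $x(u)$ has trivial stabilizer. For $v\in V$ and $x=x(u)$, put
\begin{equation}
F(u,v)=\Big(\Psi(x+v)-\Psi(x-v),\ \ \operatorname{Im}\sum_kw_k\bar x_kv_k\Big)\in\R^{m+2}.\label{F}
\end{equation}
This map satisfies $F(tu,t\cdot v)=F(u,v)$ and $F(u,-v)=-F(u,v)$.

\runin{The map $F$ has no zeros with $v$ small and nonzero.}
Suppose there are zeros with $v\ne0$ and $v\to0$. At each of them, $e^{i\theta}\cdot(x+v)=x-v$ for some $\theta\in(-\pi,\pi]$. The points $x(u)$ form a compact set with trivial stabilizers, so $\theta\to0$. Solving for $v$ gives $v_k=-i\tan(w_k\theta/2)\,x_k$. The last coordinate of \eqref{F} then reads
\[
\sum_kw_k\tan(w_k\theta/2)\,|x_k|^2=0 .
\]
For small $\theta$ this forces $\theta=0$, hence $v=0$, a contradiction.

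\subsection{The obstruction}

Put $M=\lceil(m+2)/2\rceil$. The quotient $(S(\C^h)\times V)/\Sone$ is a vector bundle $\xi=\bigoplus_kL^{w_k}$ over $\C\mathbb P^{h-1}$, where $L$ is a Hopf line bundle. Restricting $F$ to a small radius gives a map $S(\xi)\to\C^M\setminus\{0\}$ that is odd on each fiber.

Let $\Z/2$ act by $-1$ on the fibers, and let $\sigma$ be its sign character. The bundle $\C^M\otimes\sigma$ has an equivariant section without zeros over $S(\xi)$. Its Euler class $(1-\sigma)^M$ therefore vanishes in $K_{\Z/2}(S(\xi))$. By the Gysin sequence~\cite{segal}, after replacing $L$ by its dual if the conventions require it, $(1-\sigma)^M$ is a multiple of $\prod_k(1-\sigma L^{w_k})$ in
\[
K_{\Z/2}(\C\mathbb P^{h-1})=\Z[\sigma,y]/(\sigma^2-1,\,y^h),\qquad y=L-1 .
\]
Setting $\sigma=-1$, we find $g\in\Z[y]$ with
\begin{equation}
2^M\equiv g(y)\prod_{k=1}^N\big(1+(1+y)^{w_k}\big)\pmod{y^h}.\label{cong}
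\end{equation}
The constant terms show that $\kappa=M-N\ge0$.

\runin{Counting powers of two.}
Let $\nu$ be the $2$-adic valuation, and substitute $y=2\zeta$. Let $\mathcal O$ be the ring of polynomials $\sum b_l\zeta^l\in\Z[\zeta]$ with $\nu(b_l)\ge l/2$ for all $l$. If $w_k$ is even, then
\[
\tfrac12\big(1+(1+2\zeta)^{w_k}\big)=1+w_k\zeta+\sum_{l\ge2}2^{l-1}\binom{w_k}{l}\zeta^l\in\mathcal O .
\]
If $w_k$ is odd, the left side is $1+\zeta$ times an integer polynomial in $2\zeta$ with constant term~$1$. Let $a\ge h$ be the number of odd weights. Then \eqref{cong} becomes
\begin{equation}
2^\kappa(1+\zeta)^{-a}\equiv g(2\zeta)\,G(\zeta)\pmod{\zeta^h},\qquad G\in\mathcal O,\quad G(0)=1.\label{cong2}
\end{equation}

The polynomial $G$ is invertible in $\Z[\zeta]/(\zeta^h)$. So for $l<h$ the $l$th coefficient of $g(2\zeta)$ is divisible by $2^\kappa$. It is also divisible by $2^l$, so its valuation is at least $(\kappa+l)/2$. Comparing the coefficients of $\zeta^{h-1}$ in \eqref{cong2} gives
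\[
\kappa+\nu\left(\binom{a+h-2}{h-1}\right)\ge\frac{\kappa+h-1}{2}.
\]
By Kummer's theorem, the valuation of this binomial coefficient is at most $\log_2(2N)$. Hence $\kappa\ge h-3-2\log_2N$. Since $m\ge2M-3=2N+2\kappa-3$, Theorem~2(a) follows.\done

\subsection{Shapes with distinct points}

The bound $3n-O(\log n)$ is not caused by repeated points. It already holds on any neighborhood of the shape formed by $n$ equally spaced collinear points, as we now deduce from published immersion theorems.

The coefficient vector $x^0$ of this shape has $p_2\ne0$, and its $a=\lfloor(n-1)/2\rfloor$ coordinates of odd weight vanish. Let $u$ range over the unit sphere in those coordinates, and use $x=x^0+\epsilon u$ in \eqref{F}, with $\epsilon$ small. These points have trivial stabilizers, so again $F\neq0$ for small $v\ne0$. Dividing by $t=\pm1$, we get a fiberwise odd map to $S^{m+1}$ from the sphere bundle of $2a\lambda\oplus\R^{2N-2a}$ over $\R\mathbb P^{2a-1}$. Here $\lambda$ is the Hopf line bundle, and the sum is stably the tangent bundle.

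Put $b=\max(m+2-2N,a)$ and enlarge the target to $S^{2N+b-1}$. The base has dimension less than $2b$, so the map can be deformed to a fiberwise linear injection~\cite{hh}. By Hirsch's theorem~\cite{hirsch}, $\R\mathbb P^{2a-1}$ then immerses in codimension $b$. Davis's non-immersion theorem~\cite{davis} implies $b\ge2a-O(\log a)$, and so $m\ge3n-O(\log n)$.

\section{Comparing two shapes with a hint}\label{sec:hint}

\subsection{Comparisons instead of descriptors}

A complete invariant $\Phi$ yields the comparison $\Phi(x)-\Phi(y)$, which is nonzero on different shapes and changes sign when they are exchanged. In high enough dimension there is a converse.

\runin{Weber's theorem~\cite{weber}.}
{\it Let $\mathcal K$ be a finite simplicial complex of dimension $d$, and let $2m\ge3d+3$. Suppose that, on the union of all products of two disjoint simplices of $\mathcal K$, there is a continuous map $f$ to $S^{m-1}$ with $f(y,x)=-f(x,y)$. Then $\mathcal K$ has a piecewise linear embedding in $\R^m$.}

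\medskip
For $d=2N-2$ the inequality holds whenever $m\ge3N$. The union of products is compact and misses the diagonal. It is therefore enough to work, for each fixed $\epsilon>0$, on the compact set
\[
D=\big\{(x,y)\in S(V)\times S(V):\ \|t\cdot x-y\|\ge\epsilon\ \text{ for all }t\in\Sone\big\}.
\]

The torus $T=\Sone\times\Sone$ acts on $V\times V$ by $(t_1,t_2)(x,y)=(t_1\cdot x,t_2\cdot y)$. Let $\Gamma$ be the group generated by $T$ and $s(x,y)=(y,x)$. Abstractly, it is the group of unitary $2\times2$ matrices that are diagonal or antidiagonal. We call the elements of $\Gamma\setminus T$ {\em swaps}. No swap fixes a point of $D$.

Let $\Gamma$, or a closed subgroup containing $s$, act on a space. A continuous map $f$ from that space to $\R^m$ is {\em odd} if $f(gp)=f(p)$ for $g\in T$ and $f(gp)=-f(p)$ for swaps $g$. The {\em index} of the space, written $\ind$, is the least $m$ for which there is an odd map to $S^{m-1}$. Theorem~2(b) reduces to the bound
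\begin{equation}
\ind D\le3N+\beta+4c(N)\qquad\text{for every }\epsilon>0.\label{goal}
\end{equation}

All the spaces below are locally closed semialgebraic subsets of representations. They and their orbit spaces can be triangulated compatibly with given semialgebraic subsets. We use two standard facts.

\runin{Lemma 1 (extension and union).}
{\it Let $Y'$ be a closed invariant semialgebraic subset of $Y$, possibly empty.
\begin{enumerate}
\item[(a)] If no swap fixes a point of $Y$ and $m>\dim(Y\setminus Y')$, then every odd map $Y'\to S^{m-1}$ extends to $Y$.
\item[(b)] $\ind Y\le\ind Y'+\ind(Y\setminus Y')$.
\end{enumerate}}

\runin{Proof.}
In (a), odd maps are sections of an $S^{m-1}$-bundle over the orbit space. The cells over which we must extend have dimension at most $m-1$, so there is no obstruction. For (b), extend an odd map on $Y'$ to a vector-valued odd map on $Y$, by Tietze's theorem and averaging. Append an odd map on $Y\setminus Y'$ multiplied by the distance to $Y'$. The result has no zeros.\done

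\subsection{Hints}

Let $\Gamma$ act on $A=\R\times\C$ by
\begin{equation}
(t_1,t_2)(\delta,r)=(\delta,\,t_1\bar t_2\,r),\qquad s(\delta,r)=(-\delta,\bar r).\label{A}
\end{equation}
A {\em hint of size $c$} is a point of $S(A^c)$. It transforms like a list of $c$ guesses for the relative rotation, each accompanied by a real number that is antisymmetric in the two shapes.

\runin{Proposition 1 (comparison with a hint).}
{\it For every $c\ge1$, \ $\ind\big(S(A^c)\times D\big)\le3N+\beta+4c$.}

\medskip
The proof takes up the rest of this section. The hints that are fixed by some swap form the closed set
\[
R=\{(0,\lambda r):\ \lambda\in\Sone,\ r\in S^{c-1}\subset\R^c\}.
\]
By Lemma~1(a), $S(A^c)\setminus R$ has index at most $3c$, and so does its product with $D$. By Lemma~1(b), it remains to show that $R\times D$ has index at most
\[
m_0=3N+\beta+c .
\]

Let $H$ be the subgroup generated by $s$ and the pairs $(t,\pm t)$. The translates of $S^{c-1}$ cover $R$. Such a translate $gS^{c-1}$ equals $S^{c-1}$ if $g\in H$, and is disjoint from it otherwise. Hence every $H$-odd map on $S^{c-1}\times D$ extends uniquely to a $\Gamma$-odd map on $R\times D$. For the rest of the section the group is $H$.

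\subsection{Sums and differences}

For $j\ge0$, let $V_j\subset V$ be spanned by the coordinates with $\nu(w_k)=j$. A subscript $j$, $\ge j$, or $>j$ on a vector denotes its component in the corresponding sum of these spaces. We use the linear coordinates
\[
u=(x+y)_{\ge1},\qquad v=(x-y)_{\ge1},\qquad e=(x_0,y_0,v)\in E=V_0\times V_0\times V_{\ge1}
\]
on $V\times V$. The group $H$ acts separately on $u$, on $v$, and on $(x_0,y_0)$. Indeed, $(t,\pm t)$ acts on $u$ and $v$ as $t$ does, while $s$ fixes $u$ and negates $v$. By \eqref{beta},
\begin{equation}
\dim_\R E=4N-2N_2\le3N+\beta.\label{dimE}
\end{equation}

On $D$ we have $e\ne0$, and rescaling $e$ does not change stabilizers. So $S^{c-1}\times D$ maps equivariantly to
\[
\mathcal T=\{(r,e,u)\in S^{c-1}\times S(E)\times V_{\ge1}:\ \text{no swap fixes }(r,e,u)\}.
\]
We construct an odd map $\mathcal T\to S^{m_0-1}$. If we could forget $u$, then \eqref{dimE} and Lemma~1(a) would finish the proof. We first find where $u$ is needed.

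\runin{Points $(r,e)$ fixed by a swap.}
The swaps $(t,-t)s$ negate $r$, so only the swaps $g=(t,t)s$ can fix it. If $g$ also fixes a nonzero vector of $E$, then $t$ has finite order, because $g^2=(t^2,t^2)$. Replacing $g$ by an odd power, we may assume that this order is a power of two. The equation $ge=e$ reads
\[
y_0=t\cdot x_0,\qquad x_0=t\cdot y_0,\qquad t\cdot v=-v .
\]
There are two cases.
\begin{itemize}
\item If $t=\pm1$, then $e$ lies in $Z=\{e\in S(E):v=0,\ y_0=\pm x_0\}$. For such $e$, one of these two swaps fixes $(r,e,u)$ for every $u$. So $e\in Z$ does not occur in $\mathcal T$.
\item If $t$ has order $2^{j+1}$ with $j\ge1$, then $e$ lies in $C_j=\{e\in S(E):x_0=y_0=0,\ v\in V_j\}$.
\end{itemize}
Thus $u$ is needed only near the spheres $C_j$. The neighborhoods
\[
\mathcal N_j=\{e\in S(E):\ \|v_j\|^2\ge2/3\},\qquad j\ge1,
\]
are closed, pairwise disjoint, and disjoint from $Z$. Let $\mathcal T_j$ be the part of $\mathcal T$ where $e\in\mathcal N_j$.

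\runin{An odd map on $\mathcal T_j$.}
Let $(x,y)$ be the pair with coordinates $(e,u)$. We compress each coordinate of valuation less than $j$ from four real numbers to three, using the Hopf map, and we discard $u_{>j}$:
\begin{equation}
\phi_j(r,e,u)=\Big(r,\ \big(|x_k|^2-|y_k|^2,\ x_ky_k\big)_{\nu(w_k)<j},\ u_j,\ v_{\ge j}\Big).\label{hopf}
\end{equation}
This map is equivariant, with values in the product of $S^{c-1}$ and a representation of $H$. A swap negates $|x_k|^2-|y_k|^2$, and $(t_1,t_2)$ multiplies $x_ky_k$ by $(t_1t_2)^{w_k}$. The real dimension of the representation is
\begin{equation}
3(N-N_{2^j})+2(N_{2^j}-N_{2^{j+1}})+2N_{2^j}=3N+N_{2^j}-2N_{2^{j+1}}\le3N+\beta.\label{count}
\end{equation}

We claim that no swap fixes a point of $\phi_j(\mathcal T_j)$. Suppose that one does. Since $v_j\neq0$, we may again take it to be $g=(t,t)s$ with the order of $t$ a power of two. The equation $t\cdot v_j=-v_j$ shows that this order is $2^{j+1}$.

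If $\nu(w_k)<j$, then $t^{2w_k}\ne1$, so $x_ky_k=0$. We also have $|x_k|=|y_k|$, and therefore $x_k=y_k=0$. Next, $g$ negates $u_j$ and $v_{>j}$, so both vanish. The only components of $(e,u)$ that remain are $v_j$ and $u_{>j}$, and $g$ fixes both. Thus $g$ fixes $(r,e,u)$, contrary to the definition of $\mathcal T$.

So $\phi_j$ maps $\mathcal T_j$ into the open part of its target where no swap has a fixed point. By \eqref{count} that part has dimension less than $m_0$. Lemma~1(a) gives an odd map $f_j:\mathcal T_j\to S^{m_0-1}$.

\runin{Gluing.}
No swap fixes a point of
\[
W=S^{c-1}\times\Big(S(E)\setminus\Big(Z\cup\bigcup_jC_j\Big)\Big),
\]
and $\dim W<m_0$ by \eqref{dimE}. The maps $f_j(r,e,0)$ are defined on disjoint closed subsets of $W$. By Lemma~1(a) they extend to an odd map $f_0:W\to S^{m_0-1}$. On $\mathcal T$, put
\[
f(r,e,u)=\begin{cases}f_j\big(r,e,\,(3\|v_j\|^2-2)\,u\big)&\text{if }e\in\mathcal N_j\text{ for some }j,\\ f_0(r,e)&\text{otherwise.}\end{cases}
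\]
The argument of $f_j$ lies in $\mathcal T_j$: on $C_j$ the factor multiplying $u$ equals~$1$, and elsewhere in $\mathcal N_j$ every value of $u$ is allowed. The factor vanishes on the boundary of $\mathcal N_j$, so $f$ is continuous. It is odd, and Proposition~1 is proved.\done

\section{Removing the hint}\label{sec:remove}

If a hint could be chosen as a continuous equivariant function of $(x,y)\in D$, Proposition~1 would bound $\ind D$ at once. We prove something weaker that is enough. Away from the symmetric shapes, the {\em stable} obstruction to choosing a hint of size $o(N)$ has odd order.

\subsection{Stable Euler classes}

We recall the facts that we need from~\cite{crabb}. Let $\xi$ be a real vector bundle over a finite complex $X$, and let $X'$ be a subcomplex. Write $\omega^\xi(X,X')$ for the group of stable homotopy classes of sections of the fiberwise one-point compactification of $\xi$ that are at infinity over $X'$. Equivalently, this is the group of maps from the Thom spectrum $X^{-\xi}/X'^{-\xi}$ to the sphere spectrum $S^0$. The definition extends to virtual bundles, and the groups have products and satisfy excision.

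\begin{enumerate}
\item[(E1)] The zero section defines the Euler class $\gamma(\xi)\in\omega^\xi(X)$, which is multiplicative under direct sums. A section without zeros over $X'$ defines a class in $\omega^\xi(X,X')$ that maps to $\gamma(\xi)$. This relative class is natural under pullback.
\item[(E2)] For another vector bundle $\upsilon$ over $X$,
\[
\omega^\xi\big(B(\upsilon),\ S(\upsilon)\cup B(\upsilon)|_{X'}\big)\cong\omega^{\xi-\upsilon}(X,X').
\]
Under this isomorphism, restriction to the zero section is multiplication by $\gamma(\upsilon)$.
\item[(E3)] If $\xi$ has rank $m$, $\dim X<2(m-1)$, and $\gamma(\xi)=0$, then $\xi$ has a section without zeros.
\end{enumerate}

We also use the following published consequence of the nilpotence theorem. Here $MU$ is the complex cobordism spectrum.

\runin{The Hopkins--Smith vanishing curve~\cite{dhs,hs,hps,mathew}.}
{\it There is a function $l(d)=o(d)$ with the following property. Let $Y_l\to\cdots\to Y_1\to Y_0$ be maps of spectra, each of which is null after smashing with $MU$. Suppose that $Y_l$ is finite with cells of dimension at most $d$, and that $l\ge l(d)$. Then the composite of these maps with any map $Y_0\to S^0$ has odd order.}

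\medskip
We need the statement for all finite sources, and not only for spheres, so we recall why it holds in this form. Fix a positive slope and localize at~$2$. Consider the finite spectra $F$ for which the Adams--Novikov spectral sequence of $F\wedge W$ has a vanishing line of this slope on a fixed page, for every finite $W$, with an intercept that depends only on the connectivity of $W$. They form a thick subcategory~\cite{hps}. It contains nontrivial complexes with torsion-free homology, by Smith's construction~\cite{ravenel}. By the thick subcategory theorem~\cite{hs}, it contains $S^0$. Now take $W$ to be the dual of $Y_l$, and note that the composite has filtration at least $l$.

\subsection{Small hints are stably unobstructed}

\runin{Lemma 2.}
{\it There is a function $c(N)=o(N)$ with positive integer values and the following property. Let $\Gamma$ act freely on a compact space whose orbit space $X$ is a finite complex of dimension at most $4N$. Let $\alpha$ be the vector bundle over $X$ associated with the representation $A$. Then $\gamma(c(N)\,\alpha)$ has odd order.}

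\runin{Proof.}
The representation \eqref{A} is the action of $\Gamma\subset U(2)$ by conjugation on the traceless Hermitian matrices
\[
\begin{pmatrix}\delta&r\\ \bar r&-\delta\end{pmatrix}.
\]
So $\alpha$ is the bundle of traceless Hermitian endomorphisms of a Hermitian bundle $\eta$ of rank two. Over the projective bundle of $\eta$, the pullback of $\eta$ splits into two orthogonal lines. The difference of the two projections is a section of $\alpha$ without zeros. Pullback to a complex projective bundle is injective in $MU$-cohomology. Hence the complex bundle $\alpha\otimes\C\cong2\alpha$ has zero Euler class in $MU^6(X)$.

The class $\gamma(2l\alpha)$ is the composite
\[
X^{-2l\alpha}\to X^{-2(l-1)\alpha}\to\cdots\to X^{-2\alpha}\to X_+\to S^0 .
\]
Each of the first $l$ maps is induced by the zero section of $2\alpha$. After smashing with $MU$, it is the cap product with the Euler class just computed, so it is null. The source has cells of dimension at most $4N$. We can therefore take $c(N)=2\max\{1,l(4N)\}$.\done

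Nilpotence of Euler classes of this kind, for complex oriented theories, is familiar from~\cite{mnn}. What matters here is that the exponent is sublinear in the dimension.

\subsection{Proof of the upper bound}

Put $c=c(N)$, $U=A^c$, and $m=3N+\beta+4c$. We prove \eqref{goal}.

\runin{Symmetric shapes.}
Let $\Sigma\subset D$ be the closed set of pairs with nontrivial stabilizer in $\Gamma$. For such a pair, $x$ or $y$ is fixed by a root of unity of some order $q\ge2$. By \eqref{beta},
\[
\dim\Sigma\le2N+2\max_{q\ge2}N_q-2\le3N+\beta-2,
\]
and so $\dim(B(U)\times\Sigma)<m$. Proposition~1 gives an odd map $S(U)\times D\to S^{m-1}$. By Lemma~1(a) it extends to
\[
\big(S(U)\times D\big)\cup\big(B(U)\times\Sigma\big).
\]
Extend it further, by Tietze's theorem and averaging, to an odd map $f:B(U)\times D\to\R^m$.

By compactness, there is $\epsilon'>0$ such that $f$ has no zeros on $B(U)\times\Sigma'$, where $\Sigma'$ is the set of points of $D$ within distance $\epsilon'$ of $\Sigma$. Let $D_0$ be the set of points of $D$ at distance at least $\epsilon'$ from $\Sigma$. The group $\Gamma$ acts freely on $D_0$. Write
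\[
X=D/\Gamma,\qquad X'=\Sigma'/\Gamma,\qquad X_0=D_0/\Gamma,\qquad X_0'=X_0\cap X' .
\]
Then $X$ is a finite complex of dimension at most $4N-4$, and it is the union of the subcomplexes $X_0$ and $X'$. Let $\ell$ be the real line bundle of the double cover $D/T\to X$. Odd maps $D\to\R^m$ are the sections of $m\ell$.

\runin{The Euler class of $m\ell$ has odd order.}
The section $f(0,\cdot)$ has no zeros over $X'$. By (E1) and excision, it defines a class
\[
\gamma'\in\omega^{m\ell}(X,X')\cong\omega^{m\ell}(X_0,X_0')
\]
that maps to $\gamma(m\ell)$. Since the action on $D_0$ is free, $(B(U)\times D_0)/\Gamma$ is the ball bundle of the vector bundle $c\alpha$ over $X_0$. On this ball bundle, $f$ is a section of the pullback of $m\ell$. It has no zeros on the sphere bundle or over $X_0'$. By (E1) and (E2), it defines a class $\theta\in\omega^{m\ell-c\alpha}(X_0,X_0')$ with
\[
\gamma'=\gamma(c\alpha)\,\theta .
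\]
By Lemma~2, $\gamma'$ has odd order. Hence so does $\gamma(m\ell)$.

\runin{Its order is also a power of two.}
The bundle $\ell$ is trivial on the double cover $D/T$, so $\gamma(m\ell)$ pulls back to zero there. Pullback followed by transfer is multiplication by an element of $\omega^0(X)$ whose degree is~$2$ on every component. That element is $2$ plus a nilpotent, because $X$ is finite. A power of~$2$ therefore annihilates $\gamma(m\ell)$.

\medskip
The two statements together give $\gamma(m\ell)=0$. Since $\dim X\le4N-4<2(m-1)$, fact (E3) provides a section of $m\ell$ without zeros, that is, an odd map $D\to S^{m-1}$. This proves \eqref{goal}, and Weber's theorem gives Theorem~2(b).\done

\section{Shape-based recognition}\label{sec:recog}

\subsection{Stability}

We now complete the proof of Theorem~1. The centered unit vectors of $\C^n$, modulo rotation, form the smooth manifold $\C\mathbb P^{n-2}$. The distance $\min_\theta\|\hat z-e^{i\theta}\hat z'\|$ on it is equivalent to its Riemannian distance. Permutations act by isometries, and $\mathcal X_n$, with the distance \eqref{dist}, is the metric quotient.

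By Illman's theorem~\cite{illman}, this manifold has a smooth triangulation that is equivariant under permutations. The triangulating homeomorphism is a smooth embedding on each of finitely many closed simplices, so it is bi-Lipschitz for the path metrics. After two barycentric subdivisions, the quotient of the triangulation is a simplicial complex $\mathcal K$~\cite{bredon}. Thus $\mathcal X_n$ is bi-Lipschitz equivalent to the finite connected complex $\mathcal K$ with its path metric.

Theorem~2(b) gives a piecewise linear embedding of this complex in $\R^{3n+o(n)}$. After subdivision, the embedding is a simplicial isomorphism onto a finite connected complex in Euclidean space. On such a complex the path metric and the Euclidean metric are equivalent. The composite map $\Phi_n$ is therefore bi-Lipschitz.\done

\subsection{Moment invariants of images}

The complex moments of a real image $I$ are $c_{pq}=\int z^p\bar z^qI(z)\,dA(z)$, and they satisfy $c_{qp}=\overline{c_{pq}}$. Those of order $p+q\le L$ form a vector in a real space of dimension $\Delta=(L+1)(L+2)/2$. A rotation by $\theta$ multiplies $c_{pq}$ by $e^{i(p-q)\theta}$.

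\runin{Corollary 1.}
{\it The least number of continuous real functions on this space that are rotation invariant and separate all rotation orbits is $\frac32\Delta+o(\Delta)$ as $L\to\infty$.}

\runin{Proof.}
The space is the sum of $\lfloor L/2\rfloor+1$ invariant real coordinates and a space $V=\C^N$, with $2N=\Delta-O(L)$. In $V$, the weight $k\le L$ has multiplicity $\mu_k=\lfloor(L-k)/2\rfloor+1$, and we set $\mu_k=0$ for $k>L$. The $\mu_k$ are nonincreasing. Hence $N_q\le N_2\le N/2$ for $q\ge2$, and
\[
N_q-2N_{2q}=\mu_q-\mu_{2q}+\mu_{3q}-\cdots\le\mu_1\qquad\text{for }q\ge1 .
\]
So $\beta\le\mu_1=O(L)$. Pairing each coordinate of weight $2k$ with its own coordinate of weight $2k-1$ gives $h\ge N_2\ge(N-\mu_1)/2$.

For the lower bound, restrict the invariants to $S(V)$ and apply Theorem~2(a). For the upper bound, extend the embedding of Theorem~2(b) to $V$ by the formula for $\Psi$ in Section~\ref{sec:lower}, and append the invariant coordinates.\done

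\subsection{Signals up to a cyclic shift}

A stored ANSIG is a list of $K$ samples that is compared with others up to a cyclic shift. For real signals of this kind the usual count of invariants is about $2K$; see~\cite{cch,dg}. It too can be lowered.

\runin{Corollary 2.}
{\it There are $\frac32K+o(K)$ continuous shift-invariant real functions on $\R^K$ that separate all orbits of the cyclic shift.}

\runin{Proof.}
Keep the mean of the signal. Give its discrete Fourier coefficients of index $k=1,\dots,\lfloor K/2\rfloor$ the weight $k$. Append one coordinate of weight $K$, with constant value~$1$. An element of $\Sone$ that relates two such vectors must be a $K$th root of unity, and so it acts as a cyclic shift. Here $N=\lfloor K/2\rfloor+1$ and $\beta\le2$. Apply Theorem~2(b) and extend to $V$ as before.\done

\section{Conclusion}\label{sec:conc}

A continuous complete invariant of $n$ unlabeled planar points, up to translation, rotation, and scale, needs $3n+o(n)$ real numbers. That many suffice, even for a bi-Lipschitz invariant. The constant~$3$ comes from the way the frequencies of the ANSIG are distributed among the powers of two. The odd frequencies force it, and the count \eqref{count} shows that the remaining ones, after compression by the Hopf map, do not raise it.

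The result has clear limits. The invariant is piecewise linear in a triangulation of the shape space, and we have neither a formula for it nor an efficient way to evaluate it. Its distortion is finite for each $n$, but we have not bounded it. The error term inherits the unspecified rate of the vanishing curve, so we do not know the first $n$ at which our bound improves on $4n-7$.

Several questions remain. We do not know whether the error term is $O(\log n)$, or whether polynomial invariants can reach the constant~$3$. Factoring out reflections, or passing to points in space, makes the symmetry group nonabelian. The sums and differences of Section~\ref{sec:hint} would then need a replacement.

\end{document}
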